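# An Elementary Proof of the Convergence Rate for Structured Deep Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the Farrell–Liang–Misra convergence theorem for deep neural network estimates of parameter functions. The setting is theirs: a random sample, a Lipschitz loss with quadratic curvature in expectation, smooth parameter functions of continuous and binary covariates, and ReLU networks of prescribed size with bounded outputs but unrestricted weights. The key step is to subtract a small quadratic from the loss before symmetrizing. One exponential moment then controls the population error and the empirical error together. No localization, chaining, contraction principle, or Talagrand inequality is needed. We also prove the two required facts about networks, a counting bound and an approximation bound, using only calculus and linear algebra. The theorem is recovered in full, with $\log^7 n$ in place of $\log^8 n$ in the leading term.

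**Keywords:** Deep Learning, Nonparametric M-Estimation, Convergence Rates, Symmetrization, Heterogeneity

## 1 Introduction

This paper aims to make the convergence theory of structured deep learning checkable from first principles. Farrell, Liang, and Misra (2020), henceforth FLM, allow the parameters of an economic model to vary with observed characteristics, and they estimate the resulting functions with a neural network. Their key result, Theorem 1, bounds the estimation error in both the population and the empirical $L_2$ norm, with exponentially high probability. It supplies the first-stage rates that their inference method requires.

The original proof extends Farrell et al. (2021) and draws on a long list of tools:

- a Talagrand-type inequality (Bartlett et al., 2005), and Bernstein's inequality for the bias term;
- vector contraction (Maurer, 2016) and Dudley's entropy integral;
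- a covering bound in terms of pseudo-dimension, and the pseudo-dimension of ReLU networks (Bartlett et al., 2019), which rests on real algebraic geometry;
- a separate comparison of the two norms, and an iteration over shrinking radii;
- the approximation theorem of Yarotsky (2017).

We use none of these results. Our probabilistic argument consists of Jensen's inequality, a random swap between two samples, the bound $\cosh u\le e^{u^2/2}$, and Markov's inequality. The facts about networks that are usually quoted are needed only in crude forms, and we prove those directly. Most of the individual devices have precedents, which we credit as they appear. Our contribution is to combine them so that the intermediate steps above become unnecessary.

Section 2 sets out the framework and summarizes the argument. Section 3 states the theorem and compares the proof with the closest alternatives. Section 4 records, for completeness, a short verification of FLM's orthogonal score under their smoothness conditions and the usual interchange of derivatives and expectations. Section 5 concludes. All proofs are in the appendix.

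## 2 The Framework and an Overview of the Argument

The data $w_i=(y_i,t_i,x_i)$, $i=1,\dots,n$, are independent copies of $W=(Y,T,X)$, which collects outcomes, treatments, and characteristics.¹ The model is a loss $\ell(y,t,b)$ with $b\in\mathbb R^{d_\theta}$. The true parameter function $\theta_0$ minimizes $\mathbb E[\ell(Y,T,\theta(X))]$, and it is estimated over a class of networks by

$$
\hat\theta\in\arg\min_{\theta\in\mathcal F_{\rm DNN}}\ \mathbb E_n[\ell(Y,T,\theta(X))].\tag{2.1}
$$

Fix a network $\theta_n$ that is uniformly close to $\theta_0$, and let $q_\theta(x)=\|\theta(x)-\theta_n(x)\|_2^2$. For small constants $a,\lambda>0$, the proof studies the single family

$$
g_\theta(w)=\lambda\big\{\ell(y,t,\theta(x))-\ell(y,t,\theta_n(x))-a\,q_\theta(x)\big\}.\tag{2.2}
$$

Because $\hat\theta$ fits the sample at least as well as $\theta_n$, the sample mean of $g_{\hat\theta}$ is at most $-\lambda a\,\mathbb E_n q_{\hat\theta}$. By curvature, its population mean is at least $\lambda a\,\mathbb E q_{\hat\theta}$, up to approximation error. The gap between the two means therefore dominates both squared norms.

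On the other hand, symmetrization bounds this gap by $(\mathbb E+\mathbb E_n)g_{\hat\theta}^2$ plus a counting term. The lower bound is of order $\lambda$, while $g_{\hat\theta}^2$ is at most of order $\lambda^2q_{\hat\theta}$. For small $\lambda$ the squares are absorbed, leaving only the counting term and the approximation error.

¹ *Notation.* $\mathbb E_n$ is the sample average. For a function $g$ of $w$, even one that depends on the data, $\mathbb Eg$ integrates over a fresh draw of $W$. We write $\mathbf E$ for expectation over samples, and $u_+=\max\{u,0\}$. The constant $C$ may change from line to line.

## 3 Structured Deep Learning Without Localization

The characteristics take values in $\mathcal X=[-1,1]^{d}\times\{0,1\}^{d_X-d}$. Here $d\ge0$ is the number of continuous covariates, denoted $d_C$ by FLM, and $x_C$ collects those coordinates. Fix $M>0$ with $|\theta_{0k}|\le M$ on $\mathcal X$ for every $k$.

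The class $\mathcal F_{\rm DNN}$ consists of the fully connected ReLU networks with $L$ hidden layers of width $H$ and $d_\theta$ affine outputs that map $\mathcal X$ into $\mathcal B=[-2M,2M]^{d_\theta}$. The weights, a term we use to include the biases, are otherwise unrestricted.

### 3.1 Convergence for Structured Networks

The following conditions are those of FLM's Assumptions 1 and 2. We omit boundedness of $(Y,T)$, which the proof does not use.

**Assumption 1.** There are positive constants $C_\ell,c_1,c_2$ such that, for all $(y,t)$ in the support, all $b,\tilde b\in\mathcal B$, and all $\theta\in\mathcal F_{\rm DNN}$,

$$
|\ell(y,t,b)-\ell(y,t,\tilde b)|\le C_\ell\|b-\tilde b\|_2,
$$

$$
c_1\mathbb E\|\theta-\theta_0\|_2^2\le \mathbb E\big[\ell(Y,T,\theta(X))-\ell(Y,T,\theta_0(X))\big]\le c_2\mathbb E\|\theta-\theta_0\|_2^2 .
$$

**Assumption 2.** For an integer $p\ge1$ and each value of the binary covariates, every $\theta_{0k}$ lies in the unit ball of $W^{p,\infty}([-1,1]^d)$. That is, it and its weak derivatives up to order $p$ are bounded by one.

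As usual, $\theta_{0k}$ is taken to be the continuous version, so its derivatives of order less than $p$ exist and are Lipschitz.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\hat\theta$ solve (2.1) with $H\asymp n^{d/(2(p+d))}\log^2n$ and $L\asymp\log n$. There are constants $C$ and $n_0$ such that, for every $n\ge n_0$ and every $\gamma>0$, with probability at least $1-e^{-\gamma}$,*

$$
\mathbb E\|\hat\theta-\theta_0\|_2^2+\mathbb E_n\|\hat\theta-\theta_0\|_2^2\le C\Big(n^{-\frac{p}{p+d}}\log^7n+\frac{\gamma}{n}\Big).
$$

*The constants depend only on $p,d_X,d_\theta,M,C_\ell,c_1,c_2$ and the constants implicit in $H$ and $L$.*

Take $\gamma=n^{d/(p+d)}\log^8n$. Then, with probability at least $1-\exp\{-n^{d/(p+d)}\log^8n\}$, both $\|\hat\theta_k-\theta_{0k}\|_{L_2(X)}^2$ and $\mathbb E_n[(\hat\theta_k-\theta_{0k})^2]$ are at most $Cn^{-p/(p+d)}\log^8n$, simultaneously for all $k$. This is FLM's Theorem 1, and their additional term $\log\log n/n$ is not needed. (The minus sign in their displayed probability is misplaced. Their proof gives the form $1-e^{-\gamma}$ used here.)

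The closest route to such bounds is offset symmetrization, in which a negative quadratic term takes the place of localization. It appears in the least squares analyses of Lee et al. (1996) and Györfi et al. (2002, Chapter 11), and it was developed systematically by Liang et al. (2015). Duan et al. (2023) apply it to deep networks. Kanade et al. (2024) obtain exponential tails by symmetrizing a Laplace transform and then proving a concentration bound through an exponential Efron–Stein inequality. Jiao et al. (2026) review both the localized and the offset approaches.

Our Lemma 1 belongs to this family, but two choices shorten the argument. First, the offset is the square of the very function being symmetrized. The exponential moment is then bounded term by term, so neither contraction nor a further concentration inequality is required, and vector-valued parameters need no special treatment. Second, the function (2.2) is centered at $\theta_n$ and already contains the squared distance. The centering removes the separate deviation bound for the bias, and the squared distance removes the comparison between norms. Working at a single scale costs a logarithm, which the stated rate accommodates.

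**Remark 1 (Unrestricted Weights).** With bounded weights one can cover the class in the supremum norm by rounding the weights, as in Schmidt-Hieber (2020), Ou and Bölcskei (2024), and Nagler (2026). For suitably chosen classes those papers obtain faster regression rates than the one above, which is not minimax. That shortcut does not reach FLM's estimator, since with unrestricted weights the supremum-norm entropy is infinite. We instead round the outputs on the sample and count them directly. Bypassing the pseudo-dimension in this way is also what saves a logarithm. ♣

**Remark 2 (Other Network Sizes).** The choices of $H$ and $L$ enter only in the last step. Equation (A.2) and Lemma 3 give a bound for any width and depth in terms of the approximation error. Exact minimization is not needed either: the bound holds simultaneously for all networks in the class whose empirical loss is no larger than that of $\theta_n$. ♣

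## 4 The Influence Function

FLM's second stage concerns $\mu_0=\mathbb E[\mathbf H(X,\theta_0(X))]$ for a known function $\mathbf H$, where we suppress the fixed treatment value. With subscripts denoting ordinary derivatives, their score is $\psi-\mu_0$, where

$$
\psi(w,\theta,\Lambda)=\mathbf H(x,\theta(x))-\mathbf H_\theta(x,\theta(x))\Lambda(x)^{-1}\ell_\theta(y,t,\theta(x)).
$$

They derive it by solving for the derivative of $\theta_0$ along a submodel. Checking orthogonality directly is quicker, and the influence function property then follows. This reasoning is standard (Newey, 1994; Chernozhukov et al., 2018), and we claim no novelty for it.

**Assumption 3.** The functions $\ell$ and $\mathbf H$ are twice continuously differentiable in the parameter, $\mathbb E[\ell_\theta(Y,T,\theta_0(X))\mid X]=0$, and $\Lambda_0(x)=\mathbb E[\ell_{\theta\theta}(Y,T,\theta_0(x))\mid X=x]$ is invertible. As in FLM's derivation, the expectations below exist and may be differentiated under the integral sign along the paths considered.

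**Theorem 2.** *Under Assumption 3:*

*(a) $\mathbb E[\psi(W,\theta_0,\Lambda_0)]=\mu_0$.*

*(b) Along any pointwise differentiable path $(\theta_\eta,\Lambda_\eta)$ through $(\theta_0,\Lambda_0)$, the derivative of $\mathbb E[\psi(W,\theta_\eta,\Lambda_\eta)]$ vanishes at $\eta=0$.*

*(c) Consider a smooth submodel with score $S$ whose parameter function $\theta_\eta$ is differentiable in $\eta$ and satisfies $\mathbb E_\eta[\ell_\theta(Y,T,\theta_\eta(X))\mid X]=0$. Then $\mu(\eta)=\mathbb E_\eta[\mathbf H(X,\theta_\eta(X))]$ obeys $\mu'(0)=\mathbb E[\{\psi(W,\theta_0,\Lambda_0)-\mu_0\}S(W)]$.*

FLM obtain asymptotic normality by combining this score with the general results of Chernozhukov et al. (2018). We do not revisit that step.

## 5 Conclusion

Under FLM's assumptions, the convergence rate for structured deep networks follows from one exponential moment, one count, and one explicit approximation. Subtracting a quadratic from the loss lets the same inequality deliver both norms at every confidence level. This step uses nothing specific to networks, so it is available for other bounded classes once they have been counted and their approximation error is known.

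## A Proof of Theorem 1

Sections A.1 and A.2 contain the whole statistical argument. Sections A.3 and A.4 prove the two facts about networks, and Section A.5 inserts the width and depth.

Call a class of functions *$K$-groupable* if, for any list of $2n$ points, it can be partitioned into at most $K$ groups so that two functions in the same group differ by at most $1/n$ at each listed point, in every coordinate. The partition may depend on the points.

### A.1 An Exponential Inequality

The lemma combines exponential moments over a double sample, as in Catoni (2007), with the elementary bound behind self-normalized inequalities for symmetric variables (de la Peña, 1999).

**Lemma 1.** *Let $\mathcal G$ be a countable, $K$-groupable class of measurable functions with $|g|\le1$, and set*

$$
Z=\sup_{g\in\mathcal G}\big\{(\mathbb E-\mathbb E_n)g-(\mathbb E+\mathbb E_n)g^2\big\}.
$$

*For every $\gamma>0$, we have $nZ\le\log K+6+\gamma$ with probability at least $1-e^{-\gamma}$.*

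*Proof.* Draw an independent second sample $w_1',\dots,w_n'$. For $\sigma\in\{-1,1\}^n$, let

$$
S_\sigma(g)=\sum_{i=1}^n\Big\{\sigma_i\big[g(w_i')-g(w_i)\big]-g(w_i')^2-g(w_i)^2\Big\}.
$$

Then $nZ=\sup_g\mathbf E[S_{(1,\dots,1)}(g)\mid w_1,\dots,w_n]$. Swapping $w_i$ with $w_i'$ has the effect of reversing $\sigma_i$ and leaves the joint law unchanged. Hence, by Jensen's inequality and with $\sigma$ uniform and independent of both samples,

$$
\mathbf Ee^{nZ}\le\mathbf E\sup_ge^{S_{(1,\dots,1)}(g)}=\mathbf E\sup_ge^{S_\sigma(g)}.
$$

Condition on both samples and choose one representative from each group. Replacing $g$ by its representative changes each value by at most $1/n$ and each square by at most $2/n$, so it changes $S_\sigma(g)$ by at most $6$. Since $\cosh(u-v)\le e^{(u-v)^2/2}\le e^{u^2+v^2}$, each representative satisfies

$$
\mathbf E_\sigma e^{S_\sigma(g)}=\prod_{i=1}^n\cosh\big(g(w_i')-g(w_i)\big)\,e^{-g(w_i')^2-g(w_i)^2}\le1 .
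$$

Bounding the maximum over representatives by their sum gives $\mathbf Ee^{nZ}\le e^6K$. Markov's inequality completes the proof. ∎

### A.2 A Bound on Both Norms

Suppose $\mathcal F_{\rm DNN}$ is $K$-groupable. Fix a nonrandom $\theta_n\in\mathcal F_{\rm DNN}$ and let $\epsilon_n=\sup_{x\in\mathcal X}\|\theta_n(x)-\theta_0(x)\|_2$. Let $D$ be the diameter of $\mathcal B$, and put $a=c_1/4$ and $B=C_\ell+2aD$. Choose a constant $\lambda>0$ with

$$
\lambda B^2\le a/2,\qquad \lambda B\max\{D,\sqrt{d_\theta}\}\le1,
$$

and define $q_\theta$ and $g_\theta$ as in (2.2).

The map $b\mapsto\ell(y,t,b)-a\|b-\theta_n(x)\|_2^2$ is $B$-Lipschitz on $\mathcal B$. Thus $|g_\theta-g_{\tilde\theta}|\le\lambda B\|\theta-\tilde\theta\|_2$ pointwise, and the class $\{g_\theta\}$ is $K$-groupable. Taking $\tilde\theta=\theta_n$, for which $g_{\theta_n}=0$, gives

$$
|g_\theta|\le1,\qquad g_\theta^2\le\tfrac12\lambda a\,q_\theta.\tag{A.1}
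$$

Moreover, $g_\theta(w)$ is continuous in the weights. By bounded convergence, the supremum $Z$ over this class equals the supremum over a countable dense set of admissible weights, so Lemma 1 applies.

Since $\hat\theta$ minimizes the empirical loss,

$$
-\mathbb E_ng_{\hat\theta}\ge\lambda a\,\mathbb E_nq_{\hat\theta}.
$$

Assumption 1 and the inequality $\|\hat\theta-\theta_0\|_2^2\ge q_{\hat\theta}/2-\epsilon_n^2$ give

$$
\mathbb Eg_{\hat\theta}\ge\lambda\big\{c_1\mathbb E\|\hat\theta-\theta_0\|_2^2-c_2\epsilon_n^2-a\,\mathbb Eq_{\hat\theta}\big\}\ge\lambda a\,\mathbb Eq_{\hat\theta}-\lambda(c_1+c_2)\epsilon_n^2 .
$$

Adding these two displays and using (A.1),

$$
Z\ge(\mathbb E-\mathbb E_n)g_{\hat\theta}-(\mathbb E+\mathbb E_n)g_{\hat\theta}^2\ge\tfrac12\lambda a\,(\mathbb E+\mathbb E_n)q_{\hat\theta}-\lambda(c_1+c_2)\epsilon_n^2 .
$$

Finally, $\|\hat\theta-\theta_0\|_2^2\le2q_{\hat\theta}+2\epsilon_n^2$. By Lemma 1, with probability at least $1-e^{-\gamma}$,

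$$
(\mathbb E+\mathbb E_n)\|\hat\theta-\theta_0\|_2^2\le\frac{4(\log K+6+\gamma)}{\lambda a\,n}+4\Big(1+\frac{c_1+c_2}{a}\Big)\epsilon_n^2.\tag{A.2}
$$

### A.3 Counting Networks

We first prove a weak form of the sign-pattern bound of Warren (1968). The perturbation by even powers comes from the critical point method (Basu et al., 2006). Rónyai et al. (2001) use a related dimension count for zero patterns.

**Lemma 2.** *Let $P_1,\dots,P_s$ be real polynomials on $\mathbb R^J$ of degree at most $k$, where $s,k\ge1$. The pattern $(\mathbf 1\{P_i(u)>0\})_{i\le s}$ takes at most $(2sk+1)^J$ values as $u$ ranges over $\mathbb R^J$.*

*Proof.* Choose one witness point for each pattern. For small enough $\tau>0$, each $Q_i=P_i-\tau$ is nonzero at every witness, and is positive there exactly when $P_i$ is. Put $m=2sk$ and

$$
F(u)=\prod_{i=1}^sQ_i(u)^2-\delta\sum_{j=1}^Ju_j^{m+2},
$$

with $\delta>0$ so small that $F>0$ at every witness. The product has degree at most $m$, so $F(u)\to-\infty$ as $\|u\|_2\to\infty$.

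For a witness $v$, maximize $F$ over the closed set $\{u:Q_i(u)Q_i(v)\ge0\text{ for all }i\}$. The maximum is attained and is positive, so no $Q_i$ vanishes at a maximizer. The maximizer is therefore an interior point, hence a critical point of $F$, and the $Q_i$ have the same signs there as at $v$. This produces a set $\mathcal U$ of distinct critical points, one for each pattern.

On $\mathcal U$, the equation $\partial_jF=0$ expresses $u_j^{m+1}$ as a polynomial of degree less than $m$. Each such substitution in a monomial lowers its total degree. Every polynomial therefore agrees on $\mathcal U$ with a linear combination of the $(m+1)^J$ monomials whose exponents are all at most $m$. Polynomials interpolate arbitrary values on a finite set, so $|\mathcal U|\le(m+1)^J$. ∎

We apply this one layer at a time, following Bartlett et al. (1998, 2019), and treat the rounding of the outputs as one more layer.

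**Lemma 3.** *Let $J$ be the number of weights and $s=2n\max\{H,\,d_\theta\lceil4Mn+1\rceil\}$. Then $\mathcal F_{\rm DNN}$ is $K$-groupable with $K=(2s(L+1)+1)^{J(L+1)}$.*

*Proof.* Fix $x_1,\dots,x_{2n}\in\mathcal X$. Assign $L+1$ records to each admissible weight vector. For $j\le L$, record $j$ lists which inputs to the ReLUs of layer $j$ are positive, at each $x_i$. Record $L+1$ lists which of the numbers $\theta_k(x_i)-r/n$ are positive, over all $i$, all $k$, and all integers $|r|\le2Mn$. Each record concerns at most $s$ quantities.

Once the first $j-1$ records are fixed, every earlier ReLU acts at each $x_i$ in a known way, either as the identity or as zero. The quantities in record $j$ then coincide with fixed polynomials of degree at most $j$ in the weights. By Lemma 2, record $j$ has at most $(2s(L+1)+1)^J$ possible values.

There are thus at most $K$ sequences of records. Two networks in $\mathcal F_{\rm DNN}$ with the same last record differ by at most $1/n$ in each coordinate at each $x_i$. ∎

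### A.4 Approximating the Parameter Functions

We average local Taylor polynomials, as in Yarotsky (2017), using the piecewise linear partition of unity of Yarotsky (2018). We describe that partition by random rounding, as is customary for the extension of Lovász (1983). Collecting coefficients before multiplying leaves only a bounded number of products. For these we use a wide version of Yarotsky's sawtooth construction (see also Petersen and Voigtlaender, 2018; Lu et al., 2021).

**Lemma 4.** *Under Assumption 2, for every integer $N\ge1$ there is a ReLU network $\theta$ of width at most $CN^d$ and depth at most $C$ with $\sup_{\mathcal X}\|\theta-\theta_0\|_2\le CN^{-p}$. Here $C$ depends only on $p$, $d_X$, and $d_\theta$.*

*Proof.* Networks can be composed and run in parallel. They pass values forward by $u=u_+-(-u)_+$ and compute maxima by $\max\{u,v\}=u+(v-u)_+$. It suffices to treat one coordinate $f=\theta_{0k}$.

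*Partition of unity.* Let $V=\mathcal X\cap N^{-1}\mathbb Z^{d_X}$, so that $|V|\le CN^d$. Using a single uniform variable $U$ on $[0,1)$, round each coordinate of $x\in\mathcal X$ to $\lfloor Nx_j+U\rfloor/N$. The result lies in $V$, has the same binary coordinates as $x$, and is within $1/N$ of $x$ in the others. It equals $v$ exactly when $0\le N(x_j-v_j)+U<1$ for all $j$. This event has probability

$$
\phi_v(x)=\Big(1-N\max_j(x_j-v_j)_+-N\max_j(v_j-x_j)_+\Big)_+ .
$$

Hence $\sum_{v\in V}\phi_v=1$ on $\mathcal X$, and each $\phi_v$ is a network of bounded size.

*Taylor expansion.* Let $T_v(x_C)=\sum_{|r|<p}a_{v,r}x_C^r$ be the Taylor polynomial of $f$ of degree $p-1$ at $v$, with the binary coordinates held at those of $v$. By Assumption 2, $|a_{v,r}|\le C$, and $|f(x)-T_v(x_C)|\le CN^{-p}$ whenever $\phi_v(x)>0$. Averaging over $v$ gives

$$
\Big|f(x)-\sum_{|r|<p}A_r(x)\,x_C^r\Big|\le CN^{-p},\qquad A_r=\sum_{v\in V}a_{v,r}\phi_v.\tag{A.3}
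$$

Each $A_r$ is bounded by $C$ on $\mathcal X$ and is computed exactly with width $CN^d$ and bounded depth. If $d=0$, there is nothing to multiply and the proof is complete.

*Products.* Suppose $d\ge1$, and let $h(u)=u(1-u)$ on $[0,1]$. Let $I$ be the piecewise linear interpolant of $h$ at the knots $j/N$. Let $z$ be piecewise linear with values $0,1,0,1,\dots$ at the same knots. Each is a linear combination of the $N$ functions $(u-j/N)_+$, $0\le j<N$. Between consecutive knots,

$$
h(u)-I(u)=\Big(u-\frac jN\Big)\Big(\frac{j+1}N-u\Big)=N^{-2}h(z(u)).
$$

Iterating this identity, with $z^{\circ j}$ the $j$-fold composition,

$$
h=\sum_{j=0}^{p-1}N^{-2j}\,I\circ z^{\circ j}+N^{-2p}\,h\circ z^{\circ p}.
$$

So $u^2=u-h(u)$ is computed on $[0,1]$ to within $N^{-2p}$, with width $CN$ and bounded depth. By rescaling and the identity $4uv=|u+v|^2-|u-v|^2$, products on any fixed bounded range are computed to within $CN^{-2p}$ by networks of the same order of size.

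The sum in (A.3) requires a bounded number of multiplications of bounded quantities. Computing them in this way adds error at most $CN^{-2p}$, width at most $CN\le CN^d$, and bounded depth. ∎

### A.5 Completing the Proof

Apply Lemma 4 with $N=\lceil n^{1/(2(p+d))}\rceil$. For large $n$ the resulting network has width at most $H$, depth at most $L$, and error at most $M$. After padding with unused units and identity layers, it is an element $\theta_n\in\mathcal F_{\rm DNN}$ with

$$
\epsilon_n^2\le Cn^{-p/(p+d)}.
$$

In Lemma 3 we have $J\le CH^2L$ and $s\le Cn^2$, so

$$
\log K\le CH^2L^2\log n\le Cn^{d/(p+d)}\log^7n .
$$

Substituting these two bounds into (A.2) proves Theorem 1. ∎

## B Proof of Theorem 2

Let $m(x,b)=\mathbb E[\ell_\theta(Y,T,b)\mid X=x]$. At $b=\theta_0(x)$ this function vanishes and has Jacobian $\Lambda_0(x)$. With $R_\eta(x)=\mathbf H_\theta(x,\theta_\eta(x))\Lambda_\eta(x)^{-1}$,

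$$
\mathbb E[\psi(W,\theta_\eta,\Lambda_\eta)\mid X=x]=\mathbf H(x,\theta_\eta(x))-R_\eta(x)\,m(x,\theta_\eta(x)).
$$

At $\eta=0$ the right side equals $\mathbf H(x,\theta_0(x))$. Its derivative there is $(\mathbf H_\theta-R_0\Lambda_0)\,\partial_\eta\theta_\eta=0$, because the derivative of $R_\eta$ is multiplied by $m(x,\theta_0(x))=0$. Integrating over $X$ proves (a) and (b).

For (c), the conditional first order condition in the submodel gives $\mu(\eta)=\mathbb E_\eta[\psi(W,\theta_\eta,\Lambda_0)]$. Differentiate at zero. The change in the distribution contributes $\mathbb E[\psi(W,\theta_0,\Lambda_0)S(W)]$, and the change in $\theta_\eta$ contributes zero by (b). Since $\mathbb E[S(W)]=0$, we may subtract $\mu_0$ from $\psi$. ∎
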